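# Removing the scalarization from the chain rule for composed convex functions

Claude

*Autonomous unpublished manuscript*

**Key words** Composed convex functions, convex operators, subdifferentials, conjugate functions, ordered Banach spaces, weak compactness

**MSC (2020)** Primary: 46N10; Secondary: 46B40, 46B10, 49N15, 90C25

Let $X$ and $Y$ be Banach spaces, let $K\subseteq Y$ be a closed convex normal cone, and let $h:X\to Y$ be continuous and $K$-convex. Under a closedness-type constraint qualification, the conjugate and the subdifferential of $f+g\circ h$ can be expressed through the scalar functions $\lambda h$, $\lambda\in K^*$. We ask when affine minorants and subgradients of $h$ itself can be used instead. For generating $K$ and $\dim X\ge2$, the conjugate formula can always be written in this way if and only if $(Y,K)$ is isomorphic to $(\mathbb R^m,\mathbb R^m_+)$. On a non-zero finite dimensional $X$, the subdifferential formula can always be written in this way if and only if $K$ is regular. On an infinite dimensional $X$ regularity is not enough. There the formula holds for $K$ and all its closed convex subcones if and only if the order intervals of $K$ are weakly compact, and it holds for all normal cones in $Y$ if and only if $Y$ is reflexive. Multipliers in the interior of $K^*$ need no compactness.

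## 1 Introduction

Boţ, Grad and Wanka [4] found a closedness condition which is equivalent to the formula for the conjugate of $f+g\circ h$, where $g$ is $K$-increasing and $h$ is $K$-convex. Their condition also yields
$$\partial(f+g\circ h)(x)=\partial f(x)+\bigcup_{\lambda\in\partial g(h(x))}\partial(\lambda h)(x).$$
Earlier formulae of this kind are due to Combari, Laghdir and Thibault [6]. For later work in finite dimensions see [5], [10] and [19].

This formula separates $f$ from the other data, but it still mixes $h$ with the multiplier coming from $g$. A chain rule in the usual sense would read
$$\partial(f+g\circ h)(x)=\partial f(x)+\{\lambda A:\lambda\in\partial g(h(x)),\ A\in\partial h(x)\},\tag{S}$$
where $\partial h(x)$ consists of linear operators. What is needed is the identity $\partial(\lambda h)(x)=\lambda\,\partial h(x)$, called regular subdifferentiability. Valadier [18] proved it for order complete lattices with weakly compact order intervals. Zowe [20] treated other orders, again under compactness assumptions. The identity serves as a hypothesis in vector optimization [8], and operators with values in $L_p$ have recently been studied in [7].

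Fel'dman [9] and Borwein [3] showed that compactness is unnecessary for the existence of subgradients and for the max formula, where monotone convergence suffices (see also [15]). It is natural to expect the same for (S). We know of no earlier result which decides this, or which determines the cones for which the conjugate formula can be separated in the same manner.

We consider continuous inner functions between Banach spaces and closed convex normal cones. The obstructions we find come from the order alone, and no constraint qualification removes them.

In Section 3 we show that monotone convergence is exactly what (S) requires when $0<\dim X<\infty$. This equivalence is close to the arguments of [3] and [15]. The main result, Theorem 3.5, shows that the expectation above fails on every infinite dimensional $X$. There, (S) holds for $K$ and all its closed convex subcones exactly when the order intervals of $K$ are weakly compact. The proof rests on a vector-valued relative entropy. We also prove, without compactness, that $\partial(\lambda h)(x)=\lambda\,\partial h(x)$ whenever $\lambda\in\operatorname{int}K^*$.

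Section 4 treats the conjugate. For generating cones and $\dim X\ge2$, the separated conjugate formula holds for all data only for the orthant $\mathbb R^m_+$. For every other such cone there is a composed problem with finite value which becomes unbounded below whenever $h$ is replaced by an affine minorant.

Section 5 derives a characterization of reflexivity and examines norm cones. For one fixed cone and infinite dimensional $X$, the examples there place the validity of (S) strictly between regularity and weak compactness of order intervals. We do not obtain an intrinsic characterization in that case.

## 2 Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces and $K\subseteq Y$ is a closed convex cone with dual cone $K^*$. We write $a\le_K c$ for $c-a\in K$, and $[a,c]$ for the order interval. Products such as $\lambda A$ and $\lambda h$ denote compositions.

We always assume that $K$ is *normal*: there is $N>0$ such that $\|y\|\le N\max\{\|a\|,\|c\|\}$ for $y\in[a,c]$. Then $K$ is pointed and $K^*-K^*=Y^*$. The cone is *generating* if $K-K=Y$, and *regular* if every decreasing sequence in $K$ converges in norm. It has a *bounded base* if $\|k\|\le\mu(k)$ on $K$ for some $\mu\in Y^*$. A cone with a bounded base is normal and regular.

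If the order intervals are weakly compact, then $K$ is regular. Indeed, a weak cluster point of a decreasing sequence is a lower bound and a norm limit of convex combinations of its terms, so normality gives convergence.

For a continuous $K$-convex $h:X\to Y$ put
$$\partial h(x)=\{A\in L(X,Y):Av\le_K h(x+v)-h(x)\ \ \forall v\in X\},$$
$$\mathcal M(h)=\{(A,b)\in L(X,Y)\times Y:Ax-b\le_K h(x)\ \ \forall x\in X\}.$$

**Definition 2.1** Let $f$ and $g$ be proper convex lower-semicontinuous functions on $X$ and $Y$, with $g$ being $K$-increasing. Let $h:X\to Y$ be continuous and $K$-convex, with $h(\operatorname{dom}f)\cap\operatorname{dom}g\ne\emptyset$. The triple $(f,g,h)$ is *admissible* if it satisfies the condition $(\overline{CQ})$ of [4], namely that
$$\{0\}\times\operatorname{epi}g^*+\{(p,0,r):(p,r)\in\operatorname{epi}f^*\}+\bigcup_{\lambda\in K^*}\{(p,-\lambda,r):(p,r)\in\operatorname{epi}(\lambda h)^*\}$$
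and its weak$^*$ closure have the same intersection with $X^*\times\{0\}\times\mathbb R$.

**Theorem 2.2** ([4, Theorem 3.8]) *For $f,g,h$ as above, $(\overline{CQ})$ is equivalent to*
$$(f+g\circ h)^*(p)=\min_{\lambda\in K^*,\,\beta\in X^*}\{g^*(\lambda)+f^*(\beta)+(\lambda h)^*(p-\beta)\}\quad\forall p\in X^*.\tag{2.1}$$
*It implies that, for every $x\in\operatorname{dom}f\cap h^{-1}(\operatorname{dom}g)$,*
$$\partial(f+g\circ h)(x)=\partial f(x)+\bigcup_{\lambda\in\partial g(h(x))}\partial(\lambda h)(x).\tag{2.2}$$

**Definition 2.3** The cone $K$ *has the chain rule on $X$* if (S) holds for all admissible triples and all $x\in\operatorname{dom}f\cap h^{-1}(\operatorname{dom}g)$.

**Lemma 2.4** *The cone $K$ has the chain rule on $X$ if and only if*
$$\partial(\lambda h)(x)=\lambda\,\partial h(x)\tag{2.3}$$
*for all continuous $K$-convex $h:X\to Y$, all $x\in X$ and all $\lambda\in K^*$.*

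Proof. Subgradients of $g$ belong to $K^*$, so (2.2) and (2.3) give (S). Conversely, $(0,\lambda,h)$ satisfies (2.1) and is therefore admissible. For this triple (S) is (2.3). □

## 3 The subdifferential formula

We begin with what monotone convergence provides. The minimality argument below goes back to [9] and [3].

**Lemma 3.1** *Let $K$ be regular, $h$ continuous and $K$-convex, $x\in X$ and $\lambda\in K^*$. Then $\partial h(x)$ is non-empty, convex and bounded, and $\lambda\,\partial h(x)$ is weak$^*$ dense in $\partial(\lambda h)(x)$. If $\partial(\lambda h)(x)$ is finite dimensional, then (2.3) holds.*

Proof. Every decreasing net with a lower bound converges, since otherwise one could extract a decreasing sequence which is not Cauchy. Hence the directional derivative $H=h'(x;\cdot)$ exists and is $K$-sublinear. A linear map $A\le_K H$ satisfies
$$h(x)-h(x-v)\le_K Av\le_K h(x+v)-h(x).\tag{3.1}$$
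By normality these maps are uniformly bounded, and they form $\partial h(x)$.

Let $Q\le_K H$ be $K$-sublinear. For $z\in X$ the map $Q'(z;\cdot)$ is a $K$-sublinear minorant of $Q$ with $Q'(z;\pm z)=\pm Q(z)$. A chain of $K$-sublinear minorants of $Q$ is bounded below by $-Q(-\,\cdot)$ and thus converges pointwise. By Zorn's lemma there is a minimal such minorant $R$. It equals $R'(z;\cdot)$ for every $z$, so it is odd and hence linear.

Applied to $Q=H'(z;\cdot)$, this gives $A\in\partial h(x)$ with $Az=H(z)$. Thus $\lambda\,\partial h(x)$ and $\partial(\lambda h)(x)$ have the same support function, which proves the density.

Finally suppose that $\partial(\lambda h)(x)$ is finite dimensional, and put $C(Q)=\{c\in X^*:c\le\lambda Q\}$. We show by induction on $\dim C(Q)$ that each $c\in C(Q)$ equals $\lambda A$ for a linear $A\le_K Q$. In dimension zero any linear minorant will do. Otherwise each relative boundary point of $C(Q)$ lies in a proper exposed face
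$$\{c\in C(Q):c(z)=\lambda Q(z)\}=C(Q'(z;\cdot)),$$
and the induction hypothesis applies to that face. The other points of $C(Q)$ are convex combinations of relative boundary points. □

In the setting of Lemma 3.1, let $\mathcal A$ be the closure of $\partial h(x)$ in $L(X,Y^{**})$ for pointwise weak$^*$ convergence. Let $\widetilde K$ be the weak$^*$ closure of $K$ in $Y^{**}$. The set $\mathcal A$ is compact and convex, and
$$\lambda\mathcal A=\partial(\lambda h)(x),\qquad H(v)-Av\in\widetilde K\quad(A\in\mathcal A,\ v\in X).\tag{3.2}$$
Since $\widetilde K\cap Y=K$, every member of $\mathcal A$ with values in $Y$ belongs to $\partial h(x)$.

**Theorem 3.2** *Let $X\ne\{0\}$. If $K$ has the chain rule on $X$, then $K$ is regular. The converse holds if $X$ is finite dimensional.*

Proof. The converse follows from Lemma 3.1. Assume the chain rule, and let $(y_n)$ be a decreasing sequence in $K$. Put $y(r)=0$ for $r\le0$, $y(r)=y_n$ for $\frac1{n+1}<r\le\frac1n$, and $y(r)=y_1$ for $r>1$. Then $h_0(t)=\int_0^ty(r)\,dr$ is continuous and $K$-convex. Choose $x_0$ and $x_0^*$ with $x_0^*(x_0)=1$, and set $h=h_0\circ x_0^*$.

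For $\lambda\in K^*$ let $c=\lim_n\lambda(y_n)$. Then $cx_0^*\in\partial(\lambda h)(0)$, so $cx_0^*=\lambda A$ with $A\in\partial h(0)$. The vector $a=Ax_0$ satisfies $\lambda(a)=c$ and $a\le_K nh_0(1/n)\le_K y_n$ for all $n$.

Let $L$ be the set of lower bounds of $(y_n)$, and let $D=\operatorname{conv}\{y_n\}-L+K$. We have just shown that $\inf_D\lambda=0$ for all $\lambda\in K^*$. A functional bounded below on $D$ lies in $K^*$, so $0\in\operatorname{cl}D$ by separation. For each $d\in D$ one has $0\le_K y_n-y_m\le_K d$ whenever $m\ge n$ and $n$ is large. By normality, $(y_n)$ is Cauchy. □

We now construct the operator responsible for the failure in infinite dimensions. Let $X_0$ be the Banach space of pairs $(t,s)$, where $t=(t_n)_{n\ge1}$ is a real sequence and $s\in\mathbb R$, with norm $\sum_nn|t_n|+|s|$. Put $\delta_n=2^{-n-2}$, so that $\sum_n\delta_n=\frac14$ and $\log(1/\delta_n)\le3n$.

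Suppose that $w,b,k_1,k_2,\ldots\in Y$ satisfy
$$k_n,\quad w-k_n,\quad 4b+k_n,\quad w-b\ \in K\qquad(n\ge1).\tag{3.3}$$
For $t\ge0$ write $T=\sum_nt_n$ and $m=\min\{\max\{s,T\},2T\}$, and define
$$q(t,s)=\sum_nt_n\log^+\!\Big(\frac{t_n}{\delta_nm}\Big)k_n+(T-s)^+w+(s-2T)^+b,$$
where the terms with $t_n=0$ are zero. For arbitrary $(t,s)\in X_0$ let
$$\Phi(t,s)=q(t^+,s)+4\Big(\sum_nt_n^-\Big)w.$$

**Proposition 3.3** *The map $\Phi:X_0\to Y$ is continuous and $K$-sublinear.*

Proof. The sequence $(k_n)$ is bounded, and $t_n\le m$ for $t\ge0$. Hence the series converges and $\|\Phi(z)\|\le C\|z\|$. Once sublinearity is known, continuity follows from normality and
$$-\Phi(z'-z)\le_K\Phi(z)-\Phi(z')\le_K\Phi(z-z').$$

Positive homogeneity is clear, so it suffices to prove that $\sigma\Phi$ is convex for each $\sigma\in K^*$. We apply $\sigma$ and keep the same letters. Thus $k_n,w,b$ are now numbers with
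$$0\le k_n\le w,\qquad -k_n/4\le b\le w.$$

For $t\ge0$ and $r>0$ put
$$F(t,r)=\sum_nk_nt_n\log^+\!\Big(\frac{t_n}{\delta_nr}\Big),\qquad F(0,0)=0.$$
The convexity of the relative entropy shows that $F$ is sublinear on the cone $\{t\ge0,\ T\le r\le2T\}$. Moreover, $F$ is nondecreasing in $t$, and
$$F(t,r)=\int_r^\infty D(t,u)\,du,\qquad D(t,u)=\frac1u\sum_{t_n>\delta_nu}k_nt_n.$$
For $u\ge T$ we have $D(t,u)\le w$. For $0<u\le2T$ we have
$$\frac1u\sum_{t_n>\delta_nu}t_n\ \ge\ \frac Tu-\sum_n\delta_n\ \ge\ \frac14,$$
and therefore $D(t,u)\ge\frac14\inf_nk_n\ge-b$.

The function $\psi(r)=br^++wr^-$ is sublinear and $w$-Lipschitz, because $|b|\le w$. By the two bounds on $D$, the function $r\mapsto F(t,r)+\psi(s-r)$ on $[T,2T]$ is nonincreasing for $r<s$ and nondecreasing for $r>s$. Consequently
$$q(t,s)=F(t,m)+\psi(s-m)=\min_{T\le r\le2T}\{F(t,r)+\psi(s-r)\}.$$
This exhibits $q$ as a convex function on $\{t\ge0\}$.

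Now let $t'\ge t\ge0$, with corresponding values $T'$ and $m'$ for the same $s$. Then $0\le m'-m\le2(T'-T)$, and
$$F(t',m')\ge F(t,m')\ge F(t,m)-w(m'-m).$$
As $\psi$ is $w$-Lipschitz, it follows that $q(t',s)\ge q(t,s)-4w(T'-T)$. Thus $G(t,s)=q(t,s)+4wT$ is convex and nondecreasing in $t$. Hence
$$\Phi(t,s)=G(t^+,s)-4w\sum_nt_n$$
is convex. □

The operator yields a necessary condition of Fatou type.

**Proposition 3.4** *Let $X$ be infinite dimensional and let (3.3) hold. Suppose that $\lambda\in K^*$ satisfies $\lambda(k_n)\to0$, and that there is a norm $\rho$ on $Y$ with $\rho\le\lambda$ on $K$. If $b\notin K$, then there is a continuous $K$-sublinear $h:X\to Y$ with*
$$0\in\partial(\lambda h)(0)\setminus\lambda\,\partial h(0).$$

Proof. Passing to a subsequence, assume that $n\lambda(k_n)\to0$. Choose a biorthogonal system $(x_n,x_n^*)_{n\ge0}$ in $X\times X^*$ with $\|x_n^*\|\le2^{-n}$, and put
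$$h(x)=\Phi\big((x_n^*(x))_{n\ge1},\,x_0^*(x)\big).$$
From $4b+k_n\in K$ we get $\lambda(b)\ge0$. Each value of $h$ is a nonnegative combination of $w$, $b$ and the $k_n$. So $\lambda h\ge0$, that is, $0\in\partial(\lambda h)(0)$.

Suppose that $A\in\partial h(0)$ and $\lambda A=0$, and let $a=Ax_0$. For $s\in\{1,2\}$ and $n\ge1$ the vector
$$r_n(s)=h(x_n+sx_0)-A(x_n+sx_0)=\log\Big(\frac1{\delta_ns}\Big)k_n-Ax_n-sa$$
belongs to $K$, and $\lambda(r_n(s))\le3n\lambda(k_n)$. Since $a=r_n(1)-r_n(2)-(\log2)k_n$, we obtain
$$\rho(a)\le(6n+1)\lambda(k_n)\to0.$$
Thus $a=0$. But $a\le_K h(x_0)=b$, which contradicts $b\notin K$. □

We can now prove the main result.

**Theorem 3.5** *Let $X$ be infinite dimensional. The following statements are equivalent.*

(i) *The order intervals of $K$ are weakly compact.*

(ii) *Every closed convex subcone of $K$ has the chain rule on $X$.*

(iii) *Every closed convex subcone of $K$ with a bounded base has the chain rule on $X$.*

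*If they fail, then $Y$ also contains a closed convex cone with a bounded base and non-empty interior which does not have the chain rule on $X$.*

Proof. (i)⇒(ii) This is the classical implication. Normality and (i) pass to closed convex subcones, so it is enough to consider $K$, which is regular. By (3.1) and (i), every member of $\mathcal A$ has its values in $Y$. Now (2.3) follows from (3.2).

(ii)⇒(iii) is trivial. Suppose that (i) fails, so that some interval $[0,w]$ is not weakly compact. We shall disprove (iii) and obtain the last assertion at the same time.

Choose $\xi\in Y^{**}\setminus Y$ in the weak$^*$ closure of $[0,w]$, and $\varphi\in Y^*$ with $\xi(\varphi)>1$. The set $\{y\in[0,w]:\varphi(y)\ge1\}$ is bounded, bounded away from zero and not relatively weakly compact. By the theorem of Kadec and Pełczyński [1, Theorem 1.5.6], it contains a basic sequence. Dividing each term by its value under $\varphi$, we get a basic sequence $(k_n)$ in $[0,w]$ with $\varphi(k_n)=1$.

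Let $b$ be a term of this sequence which is not a multiple of $w$. The closed spans of the tails of $(k_n)$ have trivial intersection. After discarding finitely many terms, we may therefore assume that $Z=\overline{\operatorname{span}}\{k_n\}$ meets $\operatorname{span}\{w,b\}$ only in $0$. Put
$$V=Z\oplus\mathbb Rw\oplus\mathbb Rb.$$
Let $k_n^*,w^*,b^*$ be the coordinate functionals on $V$. Let $\varphi_0$ equal $\varphi$ on $Z$ and vanish at $w$ and $b$. Extend all these functionals continuously to $Y$. With $\varepsilon_n=2^{-n}/(1+\|k_n^*\|)$, define
$$\lambda=3w^*+b^*+\sum_n\varepsilon_nk_n^*,\qquad \chi=\varphi_0+w^*-\tfrac14b^*,\qquad\mu=\varphi_0+3w^*+b^*,$$
$$\rho(y)=\operatorname{dist}(y,V)+|w^*(y)|+|b^*(y)|+\sum_n\varepsilon_n|k_n^*(y)|.$$
Then $\rho$ is a continuous norm on $Y$. The vectors in (3.3) lie in $K$, and the values taken on them are as follows.

| | $\rho$ | $\lambda$ | $\chi$ | $\mu$ |
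|---|---|---|---|---|
| $k_n$ | $\varepsilon_n$ | $\varepsilon_n$ | $1$ | $1$ |
| $w-k_n$ | $1+\varepsilon_n$ | $3-\varepsilon_n$ | $0$ | $2$ |
| $4b+k_n$ | $4+\varepsilon_n$ | $4+\varepsilon_n$ | $0$ | $5$ |
| $w-b$ | $2$ | $2$ | $5/4$ | $2$ |

Let $C$ be larger than $\|w\|$ and than the norms of all these vectors, and set
$$K_1=\{y\in Y:\rho(y)\le\lambda(y),\ \chi(y)\ge0,\ \|y\|\le C\mu(y)\}.$$
This is a closed convex cone with a bounded base, and $w$ is an interior point of it. It contains the vectors in (3.3). It does not contain $b$, because $\chi(b)=-\frac14$.

Since $\lambda(k_n)\to0$, Proposition 3.4 applies both to $K_1$ and to $K\cap K_1$. By Lemma 2.4, neither cone has the chain rule on $X$. □

**Remark 3.6** The cone $K\cap K_1$ is regular. By Lemma 3.1, every continuous convex operator for this order has directional derivatives and subgradients at each point, and $\lambda\,\partial h(x)$ is weak$^*$ dense in $\partial(\lambda h)(x)$. So (2.3) fails only because the set $\lambda\,\partial h(x)$ is not closed.

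This failure is confined to the boundary of $K^*$. The next result needs none of the compactness assumed in [18] and [20].

**Theorem 3.7** *If $\lambda$ is a norm interior point of $K^*$, then (2.3) holds for every continuous $K$-convex $h:X\to Y$ and every $x\in X$. In particular, (S) holds for an admissible triple at each $x\in\operatorname{dom}f\cap h^{-1}(\operatorname{dom}g)$ with $\partial g(h(x))\subseteq\operatorname{int}K^*$.*

Proof. After scaling, $\|k\|\le\lambda(k)$ on $K$, and hence also on $\widetilde K$. In particular $K$ is regular. Let $C=\partial(\lambda h)(x)$, a weak$^*$ compact convex set, and let $e\in C$.

We use two facts of Choquet theory [16, Sections 4 and 10]. The point $e$ is the barycenter of a maximal Radon probability $\nu$ on $C$. Every continuous function on $C$ agrees $\nu$-almost everywhere with its upper envelope, the infimum of its continuous affine majorants.

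By (3.2), $\nu$ is the image under $A\mapsto\lambda A$ of a Radon probability $\tilde\nu$ on $\mathcal A$. The barycenter $\bar A\in\mathcal A$ of $\tilde\nu$ satisfies $\lambda\bar A=e$. It remains to show that $\bar Av\in Y$ for each $v\in X$.

Fix $\varepsilon>0$. Let $c\in C$ be a point at which $c'\mapsto c'(v)^2$ agrees with its upper envelope. The functions $c'\mapsto c'(z)+r$, with $z\in X$ and $r\in\mathbb R$, are uniformly dense among the continuous affine functions on $C$. So there is $z\in X$ with
$$c'(v)^2-c(v)^2\le\varepsilon^2+(c'-c)(z)\quad\forall c'\in C.$$
Put $u=(2c(v)v-z)/(2\varepsilon)$. For $d=c'-c$ this gives $d(v)^2\le\varepsilon^2-2\varepsilon d(u)$, and therefore
$$|d(v)|\le\frac\varepsilon2+\frac{d(v)^2}{2\varepsilon}\le\varepsilon-d(u).$$
Taking the supremum over $c'$, we find that $c$ belongs to the relatively open set
$$U_u=\{c\in C:\lambda H(u\pm v)-c(u\pm v)<2\varepsilon\text{ for both signs}\}.$$
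Thus the sets $U_u$, $u\in X$, cover a set of full measure. Finitely many of them cover a set of measure greater than $1-\varepsilon$.

If $A\in\mathcal A$ and $\lambda A\in U_u$, then the two vectors $H(u\pm v)-A(u\pm v)\in\widetilde K$ have norm less than $2\varepsilon$. Hence $Av$ is within $2\varepsilon$ of $\frac12(H(u+v)-H(u-v))\in Y$. Integration over a finite Borel partition of $\mathcal A$ gives
$$\operatorname{dist}(\bar Av,Y)\le2\varepsilon+\varepsilon\sup_{A\in\mathcal A}\|Av\|.$$
As $\varepsilon$ is arbitrary, $\bar Av\in Y$. The last assertion follows from (2.2). □

## 4 The conjugate formula and duality

The counterpart of (S) for conjugates is
$$(f+g\circ h)^*(p)=\inf\{g^*(\lambda)+f^*(p-\lambda A)+\lambda(b):\lambda\in K^*,\ (A,b)\in\mathcal M(h)\}.\tag{C}$$
Since $(\lambda h)^*(\lambda A)\le\lambda(b)$, the inequality "$\le$" follows from (2.1). Applied to the triples $(0,\lambda,h)$, formula (C) implies the following property of $K$.

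(L) For every continuous $K$-convex $h:X\to Y$, every $\lambda\in K^*$ and every $p\in\operatorname{dom}(\lambda h)^*$, there is $(A,b)\in\mathcal M(h)$ with $\lambda A=p$.

Property (L) passes from $X$ to its finite dimensional subspaces, as one sees by composing with a projection. We extract its consequences in three steps.

**Lemma 4.1** *If (L) holds for $X=\mathbb R$, then $K^*+\mathbb R\lambda$ is norm closed for every $\lambda\in K^*$.*

Proof. Suppose that $\tau$ belongs to the closure of $K^*+\mathbb R\lambda$ but not to this set. The first fact gives, for each $\eta>0$, a number $m(\eta)\ge1$ with
$$\tau(k)\ge-m(\eta)\lambda(k)-\eta\|k\|\quad\forall k\in K.\tag{4.1}$$
The second gives vectors $k\in K$ with $\tau(k)=-1$ and $\lambda(k)$ arbitrarily small.

We choose $t_n$ and $k_n$ inductively, starting with $t_1=1$. Given $t_n$, take $k_n\in K$ with $\tau(k_n)=-1$ and $t_n\lambda(k_n)\le2^{-n}$. Then put
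$$S_n=\sum_{j\le n}k_j,\quad R_n=\sum_{j\le n}t_jk_j,\quad\eta_n=\frac1{1+\|S_n\|},\quad t_{n+1}=t_n+m(\eta_n)+\|R_n\|.$$
The locally finite sum $h(t)=\sum_n(t-t_n)^+k_n$ is continuous and $K$-convex. With $c=\sum_n\lambda(k_n)$ we have
$$\lambda h(t)-ct=-\sum_n\min\{t,t_n\}\lambda(k_n).$$
This is at least $-1$ for all $t$, and at most $0$ for $t\ge0$. By (L) there are $a,b\in Y$ with $\lambda(a)=c$ and $ta-b\le_K h(t)$ for all $t$.

Taking $t=t_{n+1}$ and dividing by $t_{n+1}$, we obtain
$$r_n=S_n-a+\frac{b-R_n}{t_{n+1}}\in K,\qquad\lambda(r_n)\le\frac{\lambda(b)}{t_{n+1}}.$$
Also $\|r_n-S_n\|\le M$, where $M=\|a\|+\|b\|+1$. Hence (4.1), with $\eta=\eta_n$, gives $\tau(r_n)\ge-|\lambda(b)|-1-M$. On the other hand $\tau(r_n)\le-n+M\|\tau\|$. This is a contradiction for large $n$. □

**Lemma 4.2** *If $K$ is generating and $K^*+\mathbb R\lambda$ is norm closed for all $\lambda\in K^*$, then $Y$ is finite dimensional and $K$ is polyhedral.*

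Proof. We use two known theorems. A finite dimensional closed convex cone is polyhedral if its cone of feasible directions at each point is closed (Klee [12]). The unit ball of an infinite dimensional dual Banach space has a finite dimensional section which is not a polytope (Lindenstrauss [13]).

Let $G\subseteq Y^*$ be a finite dimensional subspace and $C=K^*\cap G$. At $\lambda\in C$ the cone of feasible directions of $C$ is $(K^*+\mathbb R\lambda)\cap G$, which is closed. So $C$ is polyhedral.

Suppose that $Y$ is infinite dimensional. Since $K^*-K^*=Y^*$, there are linearly independent unit vectors $\varphi_n\in K^*$. Put $\lambda=\sum_n2^{-n}\varphi_n$ and
$$B=\{\varphi\in Y^*:\lambda\pm\varphi\in K^*\}.$$
As $K$ is generating, $B$ is weak$^*$ bounded, hence weak$^*$ compact. Therefore $B$ is the dual unit ball of $Y$ equipped with the seminorm $y\mapsto\max_{\varphi\in B}\varphi(y)$. The span of $B$ contains all the $\varphi_n$. Yet, by the previous paragraph, all finite dimensional sections of $B$ are polytopes. This contradicts the theorem of Lindenstrauss.

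So $Y$ is finite dimensional, and $K^*$ and $K$ are polyhedral. □

**Lemma 4.3** *Let $K$ be a pointed generating polyhedral cone in $\mathbb R^m$ with more than $m$ facets. Then (L) fails for $X=\mathbb R^2$.*

Proof. We first introduce three scalar functions of $(x,t)\in\mathbb R^2$. Let $\ell(s)=-\log(1+s)$ for $s\ge0$ and $\ell(s)=-s$ for $s\le0$. With $E(x,t)=7(e^{x-t}+e^{2x-t})$, put
$$\alpha=\ell(xe^{-t})+E(-x,t),\qquad\beta=E(x,t),\qquad\gamma=t^2/2.$$
These functions are of class $C^1$, and $\beta$ and $\gamma$ are convex. We claim that $\alpha+\beta$ and $\alpha+\gamma$ are convex too. It suffices to check this on each of the half-planes $x\ge0$ and $x\le0$.

Differentiate along a line with direction $(\xi,\eta)$, writing $s=xe^{-t}$. We have
$$s''=e^{-t}(x\eta^2-2\xi\eta)=-2s'\eta-s\eta^2.$$
Since $\ell$ is convex and $|\ell'|\le1$, it follows that $(\ell(s))''\ge-e^{|x|-t}(\xi^2+\eta^2)$. For $x\ge0$,
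$$(E(x,t))''\ge7e^{x-t}\big((\xi-\eta)^2+(2\xi-\eta)^2\big)\ge e^{x-t}(\xi^2+\eta^2),$$
and the symmetric estimate holds for $E(-x,t)$ when $x\le0$. Thus $\alpha+\beta$ is convex on both half-planes, and $\alpha$ is convex for $x\le0$. For $x\ge0$,
$$(\ell(s)+\gamma)''=\Big(\frac{s'}{1+s}+\eta\Big)^2+\frac{s\eta^2}{1+s}\ge0.$$
This proves the claim. Note also that $\beta$ and $\alpha+\beta$ are nonnegative, and that for fixed $x$ both tend to $0$ as $t\to\infty$.

Let $\varphi_1,\ldots,\varphi_r\in K^*$ define the facets of $K$. If every extreme ray lay in all facets but one, the $\varphi_i$ would admit a biorthogonal system, contrary to $r>m$. After renumbering, there is thus an extreme ray $\mathbb R_+k$ with $\varphi_1(k)>0$ and $\varphi_2(k)>0$. Put
$$I=\{i:\varphi_i(k)=0\},\qquad\lambda=\sum_{i\in I}\varphi_i.$$
Then $\bigcap_{i\in I}\ker\varphi_i=\mathbb Rk$.

Take $u$ and $v$ in the relative interiors of the first and the second facet. By scaling $u$ and $k$, arrange that $\varphi_i(u)\ge\varphi_i(v)$ for $i\ne1$ and $\varphi_1(k)\ge\varphi_1(v)$. Define
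$$h=\alpha v+\beta u+\gamma k.$$
The function $\varphi_1h$ is a nonnegative combination of $\alpha+\gamma$ and $\gamma$. For $i\ne1$, the function $\varphi_ih$ is a nonnegative combination of $\alpha+\beta$, $\beta$ and $\gamma$, in which $\gamma$ is absent if $i\in I$. So $h$ is $K$-convex and $\lambda h\ge0$. In particular $0\in\operatorname{dom}(\lambda h)^*$.

If (L) held, there would be $a,a',b\in\mathbb R^m$ with $\lambda(a)=\lambda(a')=0$ and
$$xa+ta'-b\le_K h(x,t)\quad\forall(x,t)\in\mathbb R^2.$$
Apply $\varphi_i$, $i\in I$, and let $t\to\infty$. We get $\varphi_i(a')\le0$, and these numbers have sum zero, so they all vanish. The same limit now gives $x\varphi_i(a)\le\varphi_i(b)$ for all $x$. Hence $\varphi_i(a)=0$ for $i\in I$, that is, $a=\theta k$ for some $\theta\in\mathbb R$.

At $t=0$ we obtain
$$\theta x\varphi_1(k)-\varphi_1(b)\le\varphi_1(v)\alpha(x,0),\qquad\theta x\varphi_2(k)-\varphi_2(b)\le\varphi_2(u)\beta(x,0).$$
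Since $\alpha(x,0)\to-\infty$ as $x\to+\infty$, the first inequality forces $\theta<0$. Since $\beta(x,0)\to0$ as $x\to-\infty$, the second forces $\theta\ge0$. This is a contradiction. □

**Theorem 4.4** *Let $K$ be generating and $\dim X\ge2$. The following statements are equivalent.*

(i) *Formula (C) holds for all admissible triples and all $p\in X^*$, and the infimum is attained whenever it is finite.*

(ii) *Formula (C) holds for all admissible triples and all $p\in X^*$.*

(iii) *Property (L) holds.*

(iv) *The pair $(Y,K)$ is linearly isomorphic to $(\mathbb R^m,\mathbb R^m_+)$ for some $m$.*

Proof. Clearly (i)⇒(ii)⇒(iii). Lemmas 4.1–4.3 give (iii)⇒(iv), because a pointed generating polyhedral cone in $\mathbb R^m$ with $m$ facets is isomorphic to the orthant.

Assume (iv), and write $h=(h_1,\ldots,h_m)$. Let $\lambda\in\mathbb R^m_+$ and $q\in\operatorname{dom}(\lambda h)^*$. The conjugate sum rule for continuous convex functions provides $q_j\in\operatorname{dom}h_j^*$ with
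$$q=\sum_j\lambda_jq_j,\qquad(\lambda h)^*(q)=\sum_j\lambda_jh_j^*(q_j).$$
Here $q_j$ is any point of $\operatorname{dom}h_j^*$ when $\lambda_j=0$. With $A=(q_j)_j$ and $b=(h_j^*(q_j))_j$ we have $(A,b)\in\mathcal M(h)$, $\lambda A=q$ and $\lambda(b)=(\lambda h)^*(q)$. Substitution in (2.1) gives (i). □

**Remark 4.5** At $p=0$, statement (i) yields, for admissible triples, the strong duality assertion
$$\inf_{x\in X}[f(x)+g(h(x))]=\max_{(A,b)\in\mathcal M(h)}\ \inf_{x\in X}[f(x)+g(Ax-b)].$$
For every other generating normal cone this fails with an infinite gap when $\dim X\ge2$. Indeed, if $(h,\lambda,p)$ violates (L), take $f=-p$ and $g=\lambda$. The left-hand side is then finite, while each linearized problem minimizes a non-constant affine function. This applies in particular to the Lorentz cones of dimension at least three and to the cones of positive semidefinite matrices of order at least two.

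## 5 Special cases

### 5.1 All normal cones in a given space

**Theorem 5.1** (a) *Let $0<\dim X<\infty$. Every closed convex normal cone in $Y$ has the chain rule on $X$ if and only if $Y$ contains no isomorphic copy of $c_0$.*

(b) *Let $\dim X=\infty$. Every closed convex normal cone in $Y$ has the chain rule on $X$ if and only if $Y$ is reflexive. The same is true if only cones with a bounded base and non-empty interior are considered.*

Proof. (a) By Theorem 3.2, this is the known fact that all normal cones in $Y$ are regular exactly when $Y$ does not contain $c_0$. We recall the reason. A divergent decreasing sequence $(y_n)$ in a normal cone gives a divergent series $\sum_n(y_n-y_{n+1})$ with bounded finite subsums. By the theorem of Bessaga and Pełczyński [1, Section 2.4], $Y$ then contains $c_0$. Conversely, $c_0$ is isomorphic to $c$, whose positive cone is normal and not regular.

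(b) If $Y$ is reflexive, the order intervals of a normal cone are weakly compact, and Theorem 3.5 applies. Otherwise choose $\varphi\in Y^*$ with $\|\varphi\|=2$. The normal cone $\{y:\|y\|\le\varphi(y)\}$ has interior points. One of its order intervals therefore contains a ball and is not weakly compact. The last assertion of Theorem 3.5 provides the required cone. □

**Remark 5.2** For the positive cone of a Banach lattice, regularity and weak compactness of order intervals are both equivalent to order continuity of the norm [14, Section 2.4]. Hence this cone has the chain rule on a given $X\ne\{0\}$ exactly when the norm is order continuous. The difference between (a) and (b) cannot be seen on lattice cones.

### 5.2 Norm cones

For a Banach space $E$ let $Y=E\times\mathbb R$ and $K_E=\{(y,r):\|y\|\le r\}$. This cone has a bounded base and non-empty interior. Its order intervals are weakly compact only if $E$ is reflexive.

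**Example 5.3** The regular cone $K_{c_0}$ does not have the chain rule on any infinite dimensional $X$. To see this, let $(e_j)$ be the unit vectors of $c_0$ and put
$$\lambda(y,r)=\sum_{j\ge1}2^{-j}(r+y_j),\qquad\rho(y,r)=\sum_{j\ge1}2^{-j}|r+y_j|.$$
Since $y_j\to0$, the function $\rho$ is a norm, and it equals $\lambda$ on $K_{c_0}$. The vectors
$$k_n=(-e_1-\cdots-e_n,\,1),\qquad w=(0,2),\qquad b=(\tfrac12e_1,0)$$
satisfy (3.3). Moreover $\lambda(k_n)=2^{-n}$ and $b\notin K_{c_0}$. So Proposition 3.4 applies. □

**Example 5.4** The cone $K_{\ell_1}$ has the chain rule on every $X$. More generally, suppose that $E^{**}=E\oplus_1E_s$ for some subspace $E_s$, as is the case for all $L_1$-spaces [11, Chapter IV]. By Lemma 3.1, (2.3) holds for $\lambda=0$. Any other multiplier is, up to a positive factor, of the form $\lambda=(\varphi,1)$ with $\|\varphi\|\le1$. Define a projection $P:Y^{**}\to Y$ by
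$$P(y+\xi,r)=(y,\,r+\xi(\varphi))\qquad(y\in E,\ \xi\in E_s).$$
Then $\lambda P=\lambda$. If $\|y\|+\|\xi\|\le r$, then $\|y\|\le r+\xi(\varphi)$, so $P$ maps $\widetilde{K_E}$ into $K_E$. By (3.2), each $A\in\mathcal A$ gives $PA\in\partial h(x)$ with $\lambda PA=\lambda A$. This proves (2.3). □

Example 5.3 shows that the dimension restriction in Theorem 3.2 is needed. Example 5.4 shows that the subcones cannot be omitted from Theorem 3.5.
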